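\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\boldsymbol{a}}\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}\newcommand{\bM}{\boldsymbol{M}}
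\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\xbar}{\bar{\bx}}\newcommand{\wbar}{\bar{\bw}}\newcommand{\what}{\hat{\bw}}
\newcommand{\R}{\mathbb{R}}\newcommand{\EXP}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}\newcommand{\calS}{\mathcal{S}}
\newcommand{\CC}{\mathrm{C}}\newcommand{\cc}{\mathrm{c}}
\newcommand{\one}{\mathbf{1}}\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{One-Bit Norm Estimation via the Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many binary measurements $\sign(\inner{\ba}{\xbar}+b)$ are needed to estimate, within $\epsilon R$, the norm of a $k$-sparse signal $\xbar\in\R^d$ with $\norm{\xbar}\le R$. Over all non-adaptive sensing schemes the answer is $\Theta(\min\{\epsilon^{-2},\sqrt{k}/\epsilon\})$, with no logarithmic factor and no dependence on $d$. Earlier methods need $O(\epsilon^{-2})$ or $\tilde O(k/\epsilon)$ measurements. The upper bound is attained in polynomial time. Our main contribution is the lower bound, which holds for arbitrary sensing vectors and thresholds, and rests on a volume inequality for the logarithmic barrier of a hyperplane arrangement. The same inequality shows that fully adaptive schemes have sample complexity $\Theta(k\log(1+1/(k\epsilon^2)))$. It also shows that a non-adaptive guarantee for all signals at once requires $\Omega(k/\epsilon)$ measurements, which up to logarithmic factors is enough to recover the entire signal.
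\end{abstract}

\section{Introduction}\label{sec:intro}

High-dimensional data are often recorded at very low precision, and often only a summary of them is wanted. Two questions then arise: {\bfseries a)} can the summary be learned from fewer measurements than the data; and {\bfseries b)} how much can be gained by designing the measurements for that purpose. We answer both when the summary is the Euclidean norm of a sparse signal and each measurement is a single bit.

In 1-bit compressed sensing (CS) \cite{BB08}, a $k$-sparse vector $\xbar\in\R^d$ is observed through the signs of linear forms. These signs carry no information on $\norm{\xbar}$. The usual remedy \cite{KSW16,BFNPW17,Shen20} is to add known thresholds:
\begin{equation}\label{eq:model}
y_i=\sign(\inner{\ba_i}{\xbar}+b_i),\quad i=1,\dots,n.
\end{equation}
Given a bound $\norm{\xbar}\le R$, norm estimation asks for $\norm{\xbar}$ up to an error of $\epsilon R$. What is known falls under three headings.

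\paragraph{Estimation by Reconstruction.}
One can reconstruct $\xbar$ and report the norm of the result. Shen \cite[Section~4.2]{Shen20} showed that with Gaussian sensing vectors and thresholds, a single hard thresholding step succeeds from $O(\epsilon^{-2}k\log d)$ measurements. Iterative methods reduce this to $\tilde O(k/\epsilon)$ \cite{MM22,CY24}. If the thresholds may depend on earlier bits, then $O(k\log(ed/k)\log(1/\epsilon))$ measurements suffice \cite{BFNPW17}.

\paragraph{Estimation by Counting.}
Knudson, Saab and Ward \cite{KSW16} observed that with Gaussian sensing vectors and a constant threshold, the probability of a negative bit is a function of $\norm{\xbar}$. If the norm is known within a constant factor, inverting the empirical frequency needs $O(\epsilon^{-2})$ measurements, regardless of $k$ and $d$.

\paragraph{Lower Bounds.}
Reconstruction needs $\Omega(k/\epsilon)$ measurements by a count of sign patterns \cite{JLBB13,CY24}. That count does not transfer to a single scalar. For the norm of a fixed signal we are aware only of two elementary bounds. First, $n$ hyperplanes cut a ray into at most $n+1$ pieces, so $n=\Omega(1/\epsilon)$. Second, it is folklore that even unquantized measurements require $n=\Omega(\min\{k,\epsilon^{-2}\})$. At $\epsilon=1/k$, these results leave the sample complexity anywhere between $k$ and $k^2$.

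\subsection{Our Contributions}
We close this gap for all $k$, $d$ and $\epsilon$. At $\epsilon=1/k$ the answer is $k^{3/2}$. Our lower bound holds for every choice of sensing vectors, thresholds and decoder, so it shows exactly how far the norm estimate of \cite{Shen20} can be improved. We also settle the adaptive problem up to constants and the uniform problem up to logarithms. See Table~\ref{tab}.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Previous upper bound & Elementary lower bound & This paper\\
\midrule
Non-adaptive & $\min\{\epsilon^{-2},\tilde O(k/\epsilon)\}$ & $\epsilon^{-1}+\min\{k,\epsilon^{-2}\}$ & $\Theta(\min\{\epsilon^{-2},\sqrt k/\epsilon\})$\\[2pt]
Adaptive & $\min\{\epsilon^{-2},k\log\frac{ed}{k}\log\frac1\epsilon\}$ & $\log\frac1\epsilon+\min\{k,\epsilon^{-2}\}$ & $\Theta(k\log(1+\frac{1}{k\epsilon^2}))$\\[2pt]
Uniform & $\tilde O(k/\epsilon)$ & $\epsilon^{-1}+k/\sqrt\epsilon$ & $\Omega(k/\epsilon)$\\
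\bottomrule
\end{tabular}
\caption{{\bfseries Sample complexity of norm estimation.} The first two rows concern a fixed signal. In the last row, one non-adaptive design must work for all signals.}\label{tab}
\end{table}

\subsection{Related Works}
The lower bound draws on tools from outside compressed sensing. The Hessian of the logarithmic barrier defines the ellipsoids of Dikin \cite{Dikin67}, which are used to sample from polytopes \cite{KN12}. Our bound \eqref{eq:frob} on its derivative is a form of strong self-concordance \cite{LLV20}. The second moment identity for a Gaussian divergence, and its use for anti-concentration, come from Malliavin calculus \cite{Nualart06}. Identity \eqref{eq:dpp} is the expected projection formula for determinantal point processes \cite{DKM20}. We prove each of these facts in the form needed. To our knowledge, the volume inequality of Lemma~\ref{lem:volume} and the application of these tools to quantized measurements are new.

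The upper bound combines known components: signed hashing \cite{AMS99,CCF02}, group tests that return a superset of the support \cite{GNJN13,FGM19}, and the leave-one-out bound for the maximum margin classifier \cite{Vapnik98}. We use them to build a control variate for a counting statistic in the style of \cite{KSW16}. An expression like our adaptive rate appears in the work of Alon and Klartag \cite{AK17} on sketching inner products, where the encoder sees the whole vector.

\paragraph{Notation.}
Vectors and matrices are written in bold. The Euclidean, $\ell_1$ and Frobenius norms are $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_F$, and $\norm{\bx}_0$ is the size of $\supp(\bx)$. The angle between non-zero vectors is $\angle(\bu,\bw)\in[0,\pi]$, and $\sign(0)=1$. The letters $\CC$ and $\cc$ denote positive absolute constants that may vary between occurrences. The notation $\tilde O$ hides logarithmic factors.

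\paragraph{Overview.}
Section~\ref{sec:prelim} defines the problem and the estimator. Section~\ref{sec:main} contains the non-adaptive results and the idea of the lower bound. Section~\ref{sec:ext} treats adaptive sensing, uniform guarantees and unknown sparsity, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Fix $1\le k\le d$ and $R>0$, and let $\calK:=\{\bx\in\R^d:\norm{\bx}_0\le k,\ \norm{\bx}\le R\}$. A \emph{scheme} draws a random seed, takes $n\ge1$ measurements of the form \eqref{eq:model}, and outputs a number $\hat r$ that is a measurable function of the seed and the bits. It is \emph{non-adaptive} if the pairs $(\ba_i,b_i)$ are functions of the seed. It is \emph{adaptive} if $(\ba_i,b_i)$ may also depend on $y_1,\dots,y_{i-1}$. No other restriction is placed on these pairs. A scheme is \emph{$\epsilon$-accurate} if
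\begin{equation}\label{eq:accurate}
\Pr\big(\abs{\hat r-\norm{\xbar}}\le\epsilon R\big)\ge 2/3\quad\text{for every fixed }\xbar\in\calK.
\end{equation}

\subsection{The Corrected Counting Estimator}\label{subsec:est}

Let $n\ge4$, $N:=\lfloor n/4\rfloor$ and $q:=\max\{N,\lceil N^2/k\rceil\}$. The scheme has four steps, with independent randomness.

\begin{enumerate}
\item \emph{Hashing.} Assign each $j\le d$ an independent uniform bucket $\iota(j)\in\{1,\dots,q\}$ and an independent uniform sign $\zeta_j$. Define $\bu\in\R^q$ by $u_l:=\sum_{j:\iota(j)=l}\zeta_j\bar x_j$. A linear form in $\bu$ is a linear form in $\xbar$, so we may measure $\bu$.

\item \emph{Screening.} Perform $N$ tests. Each test includes every bucket independently with probability $1/(2k)$, draws $\ba$ standard Gaussian on the included buckets and zero elsewhere, and records $\sign\inner{\ba}{\bu}$ and $\sign\inner{-\ba}{\bu}$. If the two bits agree, all included buckets are discarded. Let $\calS$ be the set of buckets never discarded.

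\item \emph{Pilot.} Put $\wbar:=(\bu;R)\in\R^{q+1}$. Draw $N$ vectors $\bz_i\sim \mathcal N(\bzero,\bI_{q+1})$ and record $y_i=\sign\inner{\bz_i}{\wbar}$, which has the form \eqref{eq:model}. Let $\what$ be the vector of least norm that is supported on $\calS\cup\{q+1\}$ and satisfies $y_i\inner{\bz_i}{\what}\ge1$ for all $i$.

\item \emph{Correction.} Take $N$ fresh measurements $(\bz_i,y_i)$ of the same kind. With $\be$ the last standard basis vector, compute
\begin{equation}\label{eq:phi}
\hat\phi:=\angle(\what,\be)+\frac{\pi}{2N}\sum_{i=1}^N\big(\sign\inner{\bz_i}{\what}-y_i\big)\sign\inner{\bz_i}{\be}.
\end{equation}
Clip $\hat\phi$ to $[0,\pi/4]$, and let $\hat r$ be $R$ times the tangent of the result.
\end{enumerate}

All $4N$ measurements are fixed in advance, so the scheme is non-adaptive. Decoding takes polynomial time, as Step~3 is a convex quadratic program. Step~4 has the following property.

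\begin{proposition}\label{prop:corr}
Conditionally on $\bu$ and on any non-zero pilot $\what$,
\[
\EXP\,\hat\phi=\arctan\frac{\norm{\bu}}{R},\qquad \operatorname{Var}\hat\phi\le\frac{\pi\,\angle(\what,\wbar)}{N}.
\]
\end{proposition}

Thus the pilot causes no bias, and its error enters only the variance. A pilot with error $k/n$ gives standard deviation $\sqrt k/n$.

\section{Main Results}\label{sec:main}

Our main theorem states that no design can improve on this rate.

\begin{theorem}\label{thm:lower}
If a non-adaptive scheme with $n$ measurements is $\epsilon$-accurate, then
\[
\epsilon\ge\cc\,\frac{\sqrt{\min\{k,n\}}}{n}.
\]
This holds even if \eqref{eq:accurate} is required only for signals that are supported on the first $k$ coordinates and satisfy $R/100\le\norm{\xbar}\le R$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $n\ge4$ and $\xbar\in\calK$, the estimator of Section~\ref{subsec:est} satisfies
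\[
\EXP\big(\hat r-\norm{\xbar}\big)^2\le\CC R^2\,\frac{\min\{k,n\}}{n^2}.
\]
\end{theorem}

\begin{remark}
The lower bound reveals the support and the upper bound does not use it. Hence knowing the support saves at most a constant factor in norm estimation, however large $d$ is.
\end{remark}

\subsection{Noiseless 1-Bit CS}
The two theorems and Markov's inequality give the sample complexity.

\begin{corollary}\label{cor:noiseless}
For all $1\le k\le d$ and $\epsilon\in(0,1/4)$, the least number of measurements of an $\epsilon$-accurate non-adaptive scheme is $\Theta(\min\{\epsilon^{-2},\sqrt k/\epsilon\})$.
\end{corollary}

\subsection{Noisy 1-Bit CS}
In the general model of \cite{Shen20}, every measurement has its own mapping function $\theta_i:\R\to[-1,1]$. Given the sensing vectors, the bits are independent and
\begin{equation}\label{eq:link}
\EXP[y_i\mid\ba_1,\dots,\ba_n]=\theta_i(\inner{\ba_i}{\xbar}).
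\end{equation}
The lower bound extends to this model, with total variation in place of sample size.

\begin{corollary}\label{cor:noisy}
Consider \eqref{eq:link} with arbitrary non-adaptive sensing vectors. Suppose the total variations of $\theta_1,\dots,\theta_n$ sum to at most $V$, where $V\ge1$. Then $\epsilon$-accuracy implies $\epsilon\ge\cc\sqrt{\min\{k,V\}}/V$.
\end{corollary}

For monotone functions one may take $V=2n$, so no choice of them beats Theorem~\ref{thm:upper}. If the $i$th bit of \eqref{eq:model} is flipped with probability $p_i<1/2$, its function has total variation $2(1-2p_i)$. We do not claim that the resulting dependence on $p_i$ is optimal.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}\label{subsec:sketch}

Let $m:=\min\{k,n\}$, and let the signal be a multiple of $\bg\sim \mathcal N(\bzero,\bI_m)$. Once the seed is fixed, the measurements are the signs of affine functions $s_i(\bx)=\inner{\ba_i}{\bx}+b_i$ on $\R^m$. We drop those with $\ba_i=\bzero$. A \emph{cell} of this hyperplane arrangement is a connected component of the set where no $s_i$ vanishes. The estimator is constant on cells, so we must show that the norm fluctuates within a typical cell.

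Dilating the signal changes its norm, but may cross a hyperplane after a relative change of order $1/n$. We therefore bend the dilation so that it slides along nearby hyperplanes. For a parameter $\beta>0$, define on the cells
\begin{equation}\label{eq:barrier}
\bH(\bx):=\bI+\frac1{\beta^2}\sum_{i=1}^n\frac{\ba_i\ba_i\trans}{s_i(\bx)^2},\qquad
\bv(\bx):=\bH(\bx)^{-1}\bx,\qquad Q(\bx):=\inner{\bx}{\bv(\bx)}.
\end{equation}
The sum is the Hessian of the barrier $-\sum_i\log\abs{s_i}$. The flow of $\bv$ never leaves a cell, and it increases $\norm{\bx}^2$ at rate $2Q(\bx)$.

Two things could go wrong. First, the hyperplanes near $\bx$ could block the radial direction and make $Q(\bx)$ small. This does happen in individual cells. The next lemma shows that it can happen only on a small set.

\begin{lemma}\label{lem:volume}
For every arrangement of at most $n$ hyperplanes in $\R^m$ and all $t,\beta>0$,
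\[
\vol\Big\{\bx:Q(\bx)\le\frac m{t^2}\Big\}\le\Big(\frac{\sqrt{2\pi e}}{t}\Big)^m\Big(1+\frac{1.3\,t}{\beta}\Big)^n.
\]
\end{lemma}

Second, the flow could distort the Gaussian measure too quickly. The rate of distortion is $\delta(\bx):=\inner{\bx}{\bv(\bx)}-\dv\bv(\bx)$. A pointwise estimate bounds it only by about $\beta m$, which yields nothing beyond $\epsilon=\Omega(1/n)$. In mean square, however, it is at most about $\beta\sqrt m$.

\begin{lemma}\label{lem:div}
For every cell $P$, every $F\in\R$ and every $h>0$,
\begin{align}
\EXP\Big[Q(\bg)\,\one\big\{\bg\in P,\ \abs{\norm{\bg}^2-F}\le h\big\}\Big]&\le\frac{5h}{4}\,\EXP\big[\abs{\delta(\bg)}\,\one\{\bg\in P\}\big],\label{eq:div1}\\
\EXP\big[\delta(\bg)^2\,\one\{\bg\in P\}\big]&\le\EXP\Big[\big(2m+(1+8\beta^2)\norm{\bg}^2\big)\one\{\bg\in P\}\Big].\label{eq:div2}
\end{align}
\end{lemma}

Summing over cells gives the following inequality. We allow several arrangements in order to cover adaptive schemes later.

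\begin{proposition}\label{prop:master}
Partition $\R^m$, up to a null set, into parts each of which is a cell of one of $L$ given arrangements of at most $n$ hyperplanes. Let $F$ be a function that is constant on each part. Then for all $t,h>0$ and $\beta\ge1$,
\begin{equation}\label{eq:master}
\Pr\big(\abs{\norm{\bg}^2-F(\bg)}\le h\big)\le L\Big(\frac{\sqrt e}{t}\Big)^m\Big(1+\frac{1.3\,t}{\beta}\Big)^n+\frac{5t^2\beta h}{\sqrt m}.
\end{equation}
\end{proposition}

For a non-adaptive scheme, $L=1$. The first term is small when $t$ is a large constant and $\beta$ is a large multiple of $n/m$. An $\epsilon$-accurate scheme makes the left side at least $1/2$ for some $h=O(\epsilon m)$. This forces $\epsilon=\Omega(\sqrt m/n)$.

\subsection{Comparison to Prior Works}

For $\epsilon\ge k^{-1/2}$, Corollary~\ref{cor:noiseless} shows that the rate of the counting estimator \cite{KSW16} is optimal among all designs. For smaller $\epsilon$ it improves on that rate by a factor $1/(\epsilon\sqrt k)$. It also improves on optimal reconstruction \cite{MM22,CY24} by a factor of at least $\sqrt k$.

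Most of the gain needs no change to the measurements of \cite{Shen20}, which are those of Steps~3 and~4 with $\bu=\xbar$. Applied to half of them, one-shot hard thresholding gives a pilot with angle $O(\sqrt{k\log d/n})$ with high probability \cite[Theorem~3.1]{Shen20}. By Proposition~\ref{prop:corr}, one count over the other half reduces the norm error to $O(R(k\log d)^{1/4}n^{-3/4})$, with probability at least $2/3$. Normalized binary iterative hard thresholding gives a pilot with angle $\tilde O(k/n)$ \cite[Theorem~3.1]{MM22}, and hence norm error $\tilde O(R\sqrt k/n)$. By Theorem~\ref{thm:lower}, the Gaussian design is therefore optimal up to logarithms. Hashing and screening serve only to remove them.

The lower bounds of \cite{JLBB13,CY24}, and the recent one of \cite{CMY26} for approximately sparse signals, concern the whole vector. They give two distant signals with the same measurements, but these may have equal norms. Since cells are convex, a cell of diameter $Rk/n$ does force the norm to vary by $\Omega(R(k/n)^2)$. This is the source of the entry $k/\sqrt\epsilon$ in Table~\ref{tab}. Lemma~\ref{lem:volume} supplies the missing control of the radial direction.

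\section{Extensions}\label{sec:ext}

\subsection{Adaptive Sensing}

An adaptive scheme can first locate the signal and then measure along the radial direction. Its decision tree has at most $2^n$ leaves, and the exponential bound of Lemma~\ref{lem:volume} survives a union bound over them.

\begin{theorem}\label{thm:adaptive}
For all $1\le k\le d$ and $\epsilon\in(0,1/4)$, the least number of measurements of an $\epsilon$-accurate adaptive scheme is
\[
\Theta\Big(k\log\Big(1+\frac1{k\epsilon^2}\Big)\Big).
\]
\end{theorem}

\begin{remark}
Adaptivity saves only a constant factor for $\epsilon\ge k^{-1/2}$. Below that accuracy, the error decays exponentially in $n/k$. Our scheme adapts the sensing vectors as well as the thresholds, whereas \cite{BFNPW17} adapts only the thresholds. The lower bound covers both.
\end{remark}

\subsection{Uniform Guarantees}

The saving of $\sqrt k$ over reconstruction disappears if one design must work for every signal.

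\begin{theorem}\label{thm:uniform}
For any fixed $(\ba_1,b_1),\dots,(\ba_n,b_n)$ there are $\bx,\bx'\in\calK$ with identical measurements and
\[
\norm{\bx'}-\norm{\bx}\ge\cc R\,\frac{\min\{k,n\}}{n}.
\]
\end{theorem}

So for $\epsilon$ below an absolute constant, uniform norm estimation needs $\Omega(k/\epsilon)$ measurements. This strengthens the counting bound for uniform reconstruction, since the norm alone is already that hard. It is tight up to logarithms, because $\tilde O(k/\epsilon)$ measurements with sub-Gaussian sensing vectors and uniform thresholds recover all of $\calK$ within $\epsilon R$ \cite{CY24}.

\subsection{Model Misspecification}

Since Step~4 is unbiased for any pilot, underestimating the sparsity never makes the estimator worse than the counting rate. The parameter $k$ can also be removed at little cost.

\begin{proposition}\label{prop:misspec}
Let $n\ge4$ and $\norm{\xbar}\le R$, with no assumption on sparsity. The estimator of Section~\ref{subsec:est} has mean squared error at most $\CC R^2/n$. A non-adaptive variant that does not use $k$ satisfies the same bound, and has mean squared error at most $\CC R^2s/n^2$ whenever $\norm{\xbar}_0\le s$ and $1\le s\le\cc n/\log^2n$.
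\end{proposition}

\section{Conclusion}\label{sec:con}

We have determined the sample complexity of one-bit norm estimation up to absolute constants, for both non-adaptive and adaptive sensing. Neither depends on the ambient dimension. For a fixed signal the norm is polynomially easier to learn than the signal, while for a uniform guarantee it is equally hard up to logarithms. All three lower bounds come from one volume inequality. We have not determined the optimal dependence on the flip probability, on the failure probability, or on the tail of an approximately sparse signal.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:corr}}
\begin{proof}
For a standard Gaussian $\bz$ and non-zero $\bw,\bw'$, the signs of $\inner{\bz}{\bw}$ and $\inner{\bz}{\bw'}$ differ with probability $\angle(\bw,\bw')/\pi$. So each summand in \eqref{eq:phi} has mean $\frac2\pi(\angle(\wbar,\be)-\angle(\what,\be))$ and second moment $\frac4\pi\angle(\what,\wbar)$. The summands are independent, and $\angle(\wbar,\be)=\arctan(\norm{\bu}/R)$.
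\end{proof}

\subsection{Proof of Lemma~\ref{lem:volume}}
Here and below, $\bB=\bB(\bx)$ is the matrix with rows $\ba_i\trans/(\beta s_i(\bx))$, so that $\bH=\bI+\bB\trans\bB$.

\begin{proof}
For a set $T$ of row indices, let $\bB_T$ be the corresponding submatrix and let $E_T$ be the span of $\{\ba_i:i\in T\}$. The subspace $E_T$ does not depend on $\bx$. Expanding in principal minors, with the empty determinant equal to one,
\[
\det\bH=\det(\bI+\bB\bB\trans)=\sum_T\det(\bB_T\bB_T\trans).
\]
Hence the weights $p_T(\bx):=\det(\bB_T\bB_T\trans)/\det\bH$ are non-negative and sum to one. They vanish unless $\{\ba_i:i\in T\}$ is linearly independent.

Append the row $\bx\trans$ to $\bB$. Adding $\bx$ to the rows in $T$ multiplies their Gram determinant by $\dist(\bx,E_T)^2$. The same expansion therefore gives
\[
\det(\bH+\bx\bx\trans)=\sum_T\det(\bB_T\bB_T\trans)\big(1+\dist(\bx,E_T)^2\big).
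\]
The left side equals $(1+Q(\bx))\det\bH$, so
\begin{equation}\label{eq:dpp}
Q(\bx)=\sum_Tp_T(\bx)\dist(\bx,E_T)^2.
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
e^{-t^2Q(\bx)/2}\le\sum_Tp_T(\bx)\,e^{-t^2\dist(\bx,E_T)^2/2}.
\end{equation}

Fix a linearly independent set $T$, and relabel it as $\{1,\dots,r\}$. Let $\bG$ be the Gram matrix of $\ba_1,\dots,\ba_r$. Since $\det\bH\ge\det(\bI+\bB_T\trans\bB_T)=\det(\bI+\bB_T\bB_T\trans)$,
\[
p_T(\bx)\le\frac{\det(\bB_T\bB_T\trans)}{\det(\bI+\bB_T\bB_T\trans)}=\frac{\det\bG}{\det\big(\bG+\beta^2\diag(s_1^2,\dots,s_r^2)\big)}.
\]
The determinant of a positive definite matrix is the product of its Cholesky pivots. For $\bG$ these are
\[
\gamma_j=\min\{\bc\trans\bG\bc:\ c_j=1,\ c_l=0\text{ for }l>j\}.
\]
By the same formula, the $j$th pivot of the matrix in the denominator is at least $\gamma_j+\beta^2s_j^2$. Thus
\[
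p_T(\bx)\le\prod_{j=1}^r\frac{\gamma_j}{\gamma_j+\beta^2s_j(\bx)^2}.
\]
This product depends only on the projection of $\bx$ onto $E_T$. On $E_T$, the map $\bx\mapsto(s_1,\dots,s_r)$ is an affine bijection with Jacobian $\sqrt{\det\bG}=\prod_j\sqrt{\gamma_j}$. So the integral of the product over $E_T$ is
\[
\prod_{j=1}^r\int_\R\frac{\sqrt{\gamma_j}}{\gamma_j+\beta^2s^2}\,ds=\Big(\frac\pi\beta\Big)^r,
\]
whatever the normals and thresholds are. The exponential factor in \eqref{eq:jensen} depends only on the projection onto $E_T^\perp$, over which it integrates to $(\sqrt{2\pi}/t)^{m-r}$. Summing over $T$,
\[
\int_{\R^m}e^{-t^2Q(\bx)/2}\,d\bx\le\sum_{r=0}^n\binom nr\Big(\frac\pi\beta\Big)^r\Big(\frac{\sqrt{2\pi}}t\Big)^{m-r}=\Big(\frac{\sqrt{2\pi}}t\Big)^m\Big(1+\sqrt{\frac\pi2}\,\frac t\beta\Big)^n.
\]
The integrand is at least $e^{-m/2}$ where $Q\le m/t^2$, and $\sqrt{\pi/2}<1.3$.
\end{proof}

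\subsection{Proof of Lemma~\ref{lem:div}}
\begin{proof}
\emph{Pointwise bounds.} Write $\norm{\bw}_{\bH}^2:=\bw\trans\bH\bw=\norm{\bw}^2+\norm{\bB\bw}^2$. Since $\bH\succeq\bI$,
\[
\norm{\bv}^2\le\norm{\bv}_{\bH}^2=Q\le\norm{\bx}^2.
\]
Let $\bD$ be the diagonal matrix with entries $D_i:=\inner{\ba_i}{\bv}/s_i$. Then
\begin{equation}\label{eq:D}
\norm{\bD}_F=\beta\norm{\bB\bv}\le\beta\norm{\bx}.
\end{equation}
The derivative of $\bH$ in a direction $\bz$ satisfies
\[
(\partial_{\bz}\bH)\bv=-\frac2{\beta^2}\sum_i\frac{\inner{\ba_i}{\bz}\inner{\ba_i}{\bv}}{s_i^3}\,\ba_i=-2\bB\trans\bD\bB\bz.
\]
Differentiating $\bH\bv=\bx$ shows that the Jacobian matrix of $\bv$ is $\bJ=\bH^{-1}(\bI+2\bB\trans\bD\bB)$. It is similar to the symmetric matrix
\[
\bM:=\bH^{1/2}\bJ\bH^{-1/2}=\bH^{-1}+2(\bB\bH^{-1/2})\trans\bD(\bB\bH^{-1/2}).
\]
Both $\bH^{-1}$ and $\bB\bH^{-1/2}$ have operator norm at most one. Therefore
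\begin{equation}\label{eq:frob}
\sqrt{\tr(\bJ^2)}=\norm{\bM}_F\le\sqrt m+2\beta\norm{\bx},\qquad
\abs{\dv\bv}=\abs{\tr\bM}\le m+2\beta\sqrt m\,\norm{\bx}.
\end{equation}
Also $\norm{\bJ\bv}_{\bH}=\norm{\bM\bH^{1/2}\bv}\le\norm{\bM}_F\norm{\bx}$. In particular, $\abs{\delta}$, $\tr(\bJ^2)$, $\norm{\bv}_{\bH}$ and $\norm{\bJ\bv}_{\bH}$ are bounded on $P$ by polynomials in $\norm{\bx}$.

\emph{Integration by parts.} For a smooth vector field $\bw$ on $P$, put $\mathcal L\bw:=\dv\bw-\inner{\bx}{\bw}$. We claim that if $\norm{\bw}_{\bH}$ and $\abs{\mathcal L\bw}$ are bounded by polynomials in $\norm{\bx}$, then
\begin{equation}\label{eq:ibp}
\EXP\big[\mathcal L\bw(\bg)\,\one\{\bg\in P\}\big]=0.
\end{equation}
For fields with compact support in $P$, this is the divergence theorem applied to $e^{-\norm{\bx}^2/2}\bw$. In general, take a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function
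\[
\chi_\eta(\bx):=\big(1-\chi(\eta\norm{\bx})\big)\prod_i\chi\big(\abs{s_i(\bx)}/\eta\big),\qquad\bx\in P,
\]
has compact support in $P$, and $\mathcal L(\chi_\eta\bw)=\chi_\eta\mathcal L\bw+\inner{\nabla\chi_\eta}{\bw}$. Because $\abs{\inner{\ba_i}{\bw}}\le\beta\abs{s_i}\norm{\bw}_{\bH}$,
\[
\abs{\inner{\nabla\chi_\eta}{\bw}}\le\sup\abs{\chi'}\cdot\Big(\eta+2\beta\sum_i\one\{\abs{s_i}\le2\eta\}\Big)\norm{\bw}_{\bH}.
\]
As $\eta\to0$, this tends to zero and $\chi_\eta$ tends to one at every point of $P$. Dominated convergence proves \eqref{eq:ibp}.

\emph{Proof of \eqref{eq:div1}.} Let $\psi(z):=\tanh((z-F)/h)$ and $\bw:=\psi(\norm{\bx}^2)\bv$. Then
\[
\mathcal L\bw=2Q\,\psi'(\norm{\bx}^2)-\psi(\norm{\bx}^2)\,\delta.
\]
We have $\abs{\psi}\le1$ and $\psi'\ge0$ everywhere, and $\psi'(z)\ge0.4/h$ when $\abs{z-F}\le h$. Now apply \eqref{eq:ibp}.

\emph{Proof of \eqref{eq:div2}.} The product rule gives
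\begin{align*}
\mathcal L(\delta\bv)&=-\delta^2+\norm{\bv}^2+\inner{\bx}{\bJ\bv}-\inner{\bv}{\nabla\dv\bv},\\
\mathcal L(\bJ\bv)&=\tr(\bJ^2)+\inner{\bv}{\nabla\dv\bv}-\inner{\bx}{\bJ\bv}.
\end{align*}
So $\bw:=\delta\bv+\bJ\bv$ satisfies $\mathcal L\bw=\norm{\bv}^2+\tr(\bJ^2)-\delta^2$. By the pointwise bounds, \eqref{eq:ibp} applies to this field. Finally, \eqref{eq:frob} gives $\norm{\bv}^2+\tr(\bJ^2)\le2m+(1+8\beta^2)\norm{\bx}^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:master}}
\begin{proof}
On each part, define $Q$ and $\delta$ from one of the $L$ arrangements of which it is a cell. The Gaussian density is at most $(2\pi)^{-m/2}$. Applying Lemma~\ref{lem:volume} to each arrangement bounds $\Pr(Q(\bg)\le m/t^2)$ by the first term of \eqref{eq:master}.

Summing \eqref{eq:div2} over the parts gives $\EXP\,\delta(\bg)^2\le(3+8\beta^2)m\le11\beta^2m$. Summing \eqref{eq:div1} and using the Cauchy--Schwarz inequality,
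\[
\Pr\Big(Q(\bg)>\frac m{t^2},\ \abs{\norm{\bg}^2-F(\bg)}\le h\Big)\le\frac{t^2}{m}\cdot\frac{5h}4\sqrt{11\beta^2m}\le\frac{5t^2\beta h}{\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:noisy}}
We start with a reduction that applies to any $\epsilon$-accurate scheme, adaptive or not. Let $m\le k$, and place $\xbar:=R\bg/(4\sqrt m)$ on the first $m$ coordinates. Markov's inequality gives $\Pr(\norm{\bg}>4\sqrt m)\le1/16$. Lemma~\ref{lem:volume} with no hyperplanes gives $\Pr(\norm{\bg}\le\sqrt m/25)\le\sqrt e/25$. So $R/100\le\norm{\xbar}\le R$ with probability at least $0.87$.

We may assume $\hat r\in[0,R]$. Put $F:=16m\hat r^2/R^2$. If $\norm{\xbar}\le R$ and $\abs{\hat r-\norm{\xbar}}\le\epsilon R$, then $\abs{\hat r^2-\norm{\xbar}^2}\le2\epsilon R^2$. Hence, over both $\bg$ and the seed,
\begin{equation}\label{eq:reduce}
\Pr\big(\abs{\norm{\bg}^2-F}\le32\epsilon m\big)\ge\tfrac23\cdot0.87=0.58.
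\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m=\min\{k,n\}$, and fix a seed for which the probability in \eqref{eq:reduce} is at least $1/2$. Then $F$ is constant on the cells of one arrangement of at most $n$ hyperplanes. Apply Proposition~\ref{prop:master} with
\[
L=1,\qquad t=12,\qquad\beta=32n/m,\qquad h=32\epsilon m.
\]
Since $(1+1.3t/\beta)^n\le e^{m/2}$, the first term of \eqref{eq:master} is at most $(e/12)^m<1/4$. So the second term, which equals $\CC\epsilon n/\sqrt m$, is at least $1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
Add to the seed independent variables $U_i$, uniform on $[-1,1]$. Setting $y_i=1$ exactly when $\theta_i(\inner{\ba_i}{\xbar})>U_i$ realizes \eqref{eq:link}. By the coarea formula, the set $\{\theta_i>U_i\}$ is almost surely a finite union of intervals up to a null set. Its expected number of finite endpoints is at most half the total variation of $\theta_i$.

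Given the seed, $\inner{\ba_i}{\xbar}$ either has a density or vanishes identically. So the bits are almost surely determined by the cell of $\bg$ in an arrangement with at most one hyperplane per endpoint. By Markov's inequality, with probability at least $0.95$ there are at most $n':=\lceil10V\rceil$ hyperplanes. Take $m=\min\{k,n'\}$. By \eqref{eq:reduce}, some seed with at most $n'$ hyperplanes has success probability at least $0.53$. The preceding proof then applies with $n'$ in place of $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Proposition~\ref{prop:misspec}}
\begin{proof}
\emph{Hashing.} Let $\norm{\xbar}\le R$. We have $\norm{\bu}_0\le\norm{\xbar}_0$ and
\[
\norm{\bu}^2-\norm{\xbar}^2=2\sum_{j<l}\zeta_j\zeta_l\bar x_j\bar x_l\one\{\iota(j)=\iota(l)\}.
\]
The terms are centered and uncorrelated, so the second moment is at most $2\norm{\xbar}^4/q$. Since $\norm{\xbar}\cdot\abs{\norm{\bu}-\norm{\xbar}}\le\abs{\norm{\bu}^2-\norm{\xbar}^2}$, and $\bu=\bzero$ when $\xbar=\bzero$,
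\begin{equation}\label{eq:hash}
\EXP\big(\norm{\bu}-\norm{\xbar}\big)^2\le2R^2/q.
\end{equation}

\emph{A bound for all signals.} The two bits of a test agree exactly when $\inner{\ba}{\bu}=0$. Almost surely, this happens exactly when the test misses $\supp(\bu)$. Thus $\supp(\bu)\subset\calS$, and a large multiple of $\wbar$ is feasible in Step~3. So $\what$ exists and is non-zero.

The tangent is $2$-Lipschitz on $[0,\pi/4]$, this interval contains $\arctan(\norm{\xbar}/R)$, and the arctangent is $1$-Lipschitz. Therefore
\begin{equation}\label{eq:lip}
\abs{\hat r-\norm{\xbar}}\le2R\,\abs{\hat\phi-\arctan(\norm{\bu}/R)}+2\,\abs{\norm{\bu}-\norm{\xbar}}.
\end{equation}
With Proposition~\ref{prop:corr} and \eqref{eq:hash}, this gives
\begin{equation}\label{eq:mse}
\EXP\big(\hat r-\norm{\xbar}\big)^2\le\CC R^2\Big(\frac{\EXP\,\angle(\what,\wbar)}{N}+\frac1q\Big).
\end{equation}
As $q\ge N$, the right side is at most $\CC R^2/n$. This proves the first claim of Proposition~\ref{prop:misspec}, and also Theorem~\ref{thm:upper} when $N<k$.

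\emph{The pilot.} Condition on $\bu$ and $\calS$, and consider the program of Step~3 with $N+1$ samples. It lives in dimension $\abs{\calS}+1$. By the optimality conditions, its solution is a non-negative combination of the normals of active constraints. By Carath\'eodory's theorem for cones, $\abs{\calS}+1$ of them suffice. Deleting any other sample preserves the optimality conditions, so the solution is unchanged and classifies the deleted sample correctly.

By exchangeability, the solution computed from $N$ samples misclassifies a fresh one with probability at most $(\abs{\calS}+1)/(N+1)$. That is,
\begin{equation}\label{eq:loo}
\EXP\,\angle(\what,\wbar)\le\pi\,\frac{\EXP\abs{\calS}+1}{N+1}.
\end{equation}

\emph{Screening.} Let $\xbar\in\calK$. A test discards a given bucket outside $\supp(\bu)$ with probability at least $\frac1{2k}(1-\frac1{2k})^k\ge\frac1{4k}$. So after $N$ tests,
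\begin{equation}\label{eq:screen}
\EXP\abs{\calS}\le k+q\,e^{-N/(4k)}.
\end{equation}
If $N\ge k$, then $q\le2k(N/k)^2$, and the right side is at most $\CC k$. Together with \eqref{eq:mse}, \eqref{eq:loo} and $q\ge N^2/k$, this proves Theorem~\ref{thm:upper}.

\emph{Unknown sparsity.} Take $q=N^2$ and $\ell=\lceil\log_2N\rceil+1$. Let each test draw its inclusion probability uniformly from $\{2^{-1},\dots,2^{-\ell}\}$. Bounds \eqref{eq:mse} and \eqref{eq:loo} still hold. Suppose $\norm{\xbar}_0\le s$ with $1\le s\le N/(16\ell^2)$. One of the inclusion probabilities lies in $(\frac1{4s},\frac1{2s}]$, so a test discards a given bucket outside $\supp(\bu)$ with probability at least $1/(8s\ell)$. Hence $\EXP\abs{\calS}\le s+N^2e^{-2\ell}\le s+1$, which proves the rest of Proposition~\ref{prop:misspec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}
\begin{proof}
\emph{Lower bound.} Take $m=\min\{k,n\}$, and fix a seed for which the probability in \eqref{eq:reduce} is at least $1/2$. The scheme is now a decision tree with at most $2^n$ leaves. Up to a null set, the set of $\bg$ reaching a leaf is empty or is a cell of the hyperplanes on the path to that leaf. Apply Proposition~\ref{prop:master} with
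\[
L=2^n,\qquad t=7\cdot4^{n/m},\qquad\beta=2t,\qquad h=32\epsilon m.
\]
The first term of \eqref{eq:master} is $2^n(\sqrt e/7)^m4^{-n}(1.65)^n<1/4$. So the second term, $320t^3\epsilon\sqrt m$, is at least $1/4$, and
\[
\epsilon\ge\cc\cdot64^{-n/m}/\sqrt m.
\]
If $n\le k$, this gives $n\ge\cc\epsilon^{-2}\ge\cc k\log(1+1/(k\epsilon^2))$. If $n>k$, it gives $1/(k\epsilon^2)\le\CC\cdot64^{2n/k}$, and hence $\log(1+1/(k\epsilon^2))\le\CC n/k$.

\emph{Upper bound.} Put $\rho:=k\epsilon^2$. If $\rho\ge1$, then $k\log(1+1/\rho)\ge\epsilon^{-2}\log2$, and Corollary~\ref{cor:noiseless} suffices. Let $\rho<1$, and let $\CC_0$ be a large absolute constant.

Hash into $q=\lceil\CC_0\epsilon^{-2}\rceil$ buckets and screen with $\lceil4k\log(q/k)\rceil$ tests. As in \eqref{eq:screen}, $\EXP\abs{\calS}\le2k$. By Markov's inequality and \eqref{eq:hash}, with probability at least $0.9$,
\begin{equation}\label{eq:good}
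\abs{\calS}\le40k,\qquad\abs{\norm{\bu}-\norm{\xbar}}\le\epsilon R/4.
\end{equation}
On this event $\norm{\bu}_1\le2\sqrt kR$.

Next, determine each $u_j$ with $j\in\calS$ within $\Delta:=\rho R/\sqrt k$. To do so, measure its sign, double a threshold starting from $\Delta$ until it exceeds $\abs{u_j}$, and then bisect. This takes $O(\log(2+\abs{u_j}/\Delta))$ measurements. On the event \eqref{eq:good}, concavity of the logarithm bounds the total by
\[
\CC\cdot40k\log\Big(2+\frac{\norm{\bu}_1}{40k\Delta}\Big)\le\CC k\log(2+1/\rho).
\]
If this budget would be exceeded, stop and output zero.

Let $\hat\bu$ be the resulting vector, set to zero outside $\calS$, and put $\what:=(\hat\bu;R)$. On the event \eqref{eq:good}, $\norm{\hat\bu-\bu}\le\sqrt{40}\,\rho R$. The segment from $\what$ to $\wbar$ stays at distance at least $R$ from the origin, so $\angle(\what,\wbar)\le\sqrt{40}\,\rho$.

Finally, run Step~4 with $\lceil\CC_0k\rceil$ measurements. By Proposition~\ref{prop:corr}, the conditional variance of $\hat\phi$ is at most $\pi\sqrt{40}\,\epsilon^2/\CC_0$. So $\abs{\hat\phi-\arctan(\norm{\bu}/R)}\le\epsilon/4$ with conditional probability at least $0.9$. By \eqref{eq:lip}, the scheme is $\epsilon$-accurate. It uses $O(k\log(1+1/\rho))$ measurements in total.
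\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}
\begin{proof}
Let $m=\min\{k,n\}$. Restrict to the first $m$ coordinates, and rescale so that $R=3\sqrt m$. Use \eqref{eq:barrier} with $\beta=80n/m$, and let $\Phi_\tau$ be the flow of $\bv$. Along a trajectory, by \eqref{eq:D},
\[
0\le\frac{d}{d\tau}\norm{\bx}^2=2Q(\bx)\le2\norm{\bx}^2,\qquad
\Big|\frac{d}{d\tau}\log\abs{s_i(\bx)}\Big|=\abs{D_i}\le\beta\norm{\bx}.
\]
So over any bounded time interval, a trajectory stays in a compact subset of its cell. Hence, for all $\tau\ge0$, the map $\Phi_\tau$ is defined, smooth and injective on the union of the cells, and it preserves every measurement.

Let $K$ be the ball of radius $2\sqrt m$ with the hyperplanes removed, and let $\tau_0:=1/(7\beta)$. For $\bx\in K$ and $\tau\le\tau_0$ we have $\norm{\Phi_\tau(\bx)}\le e^\tau\norm{\bx}\le3\sqrt m$. By \eqref{eq:frob}, $\abs{\dv\bv}\le7\beta m$ along these trajectories. Liouville's formula then shows that the Jacobian determinant of $\Phi_\tau$ is at least $e^{-m}$ on $K$. By Lemma~\ref{lem:volume} with $t=30$,
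\[
\Pr\Big(\bg\in K,\ Q(\Phi_\tau(\bg))\le\frac m{900}\Big)\le(2\pi)^{-m/2}e^m\vol\Big\{Q\le\frac m{900}\Big\}\le\Big(\frac{e^2}{30}\Big)^m<\frac14.
\]
Since $\Pr(\bg\in K)\ge3/4$,
\[
\EXP\Big[\big(\norm{\Phi_{\tau_0}(\bg)}^2-\norm{\bg}^2\big)\one\{\bg\in K\}\Big]=2\int_0^{\tau_0}\EXP\big[Q(\Phi_\tau(\bg))\one\{\bg\in K\}\big]\,d\tau\ge\frac{\tau_0m}{900}.
\]
So there is $\bx\in K$ for which $\bx':=\Phi_{\tau_0}(\bx)$ satisfies $\norm{\bx'}^2-\norm{\bx}^2\ge\tau_0m/900$. Both points lie in $\calK$ and in the same cell. As $\norm{\bx'}+\norm{\bx}\le5\sqrt m$, we conclude that $\norm{\bx'}-\norm{\bx}\ge\tau_0\sqrt m/4500=\cc Rm/n$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AK17} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017.

\bibitem{AMS99} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{Journal of Computer and System Sciences}, 58(1), 1999.

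\bibitem{BFNPW17} R.~Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. \emph{IEEE Transactions on Information Theory}, 63(6), 2017.

\bibitem{BB08} P.~Boufounos and R.~Baraniuk. 1-bit compressive sensing. In \emph{CISS}, 2008.

\bibitem{CCF02} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{CMY26} J.~Chen, A.~Mazumdar, and M.~Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

\bibitem{CY24} J.~Chen and M.~Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951, 2024.

\bibitem{DKM20} M.~Derezi\'nski, R.~Khanna, and M.~Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. In \emph{NeurIPS}, 2020.

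\bibitem{Dikin67} I.~I. Dikin. Iterative solution of problems of linear and quadratic programming. \emph{Doklady Akademii Nauk SSSR}, 174, 1967.

\bibitem{FGM19} L.~Flodin, V.~Gandikota, and A.~Mazumdar. Superset technique for approximate recovery in one-bit compressed sensing. In \emph{NeurIPS}, 2019.

\bibitem{GNJN13} S.~Gopi, P.~Netrapalli, P.~Jain, and A.~Nori. One-bit compressed sensing: Provable support and vector recovery. In \emph{ICML}, 2013.

\bibitem{JLBB13} L.~Jacques, J.~Laska, P.~Boufounos, and R.~Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Transactions on Information Theory}, 59(4), 2013.

\bibitem{KN12} R.~Kannan and H.~Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Mathematics of Operations Research}, 37(1), 2012.

\bibitem{KSW16} K.~Knudson, R.~Saab, and R.~Ward. One-bit compressive sensing with norm estimation. \emph{IEEE Transactions on Information Theory}, 62(5), 2016.

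\bibitem{LLV20} A.~Laddha, Y.~T. Lee, and S.~Vempala. Strong self-concordance and sampling. In \emph{STOC}, 2020.

\bibitem{MM22} N.~Matsumoto and A.~Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In \emph{FOCS}, 2022. arXiv:2207.03427.

\bibitem{Nualart06} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{Shen20} J.~Shen. One-bit compressed sensing via one-shot hard thresholding. arXiv:2007.03641, 2020.

\bibitem{Vapnik98} V.~Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\end{thebibliography}

\end{document}
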